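\documentclass[10pt,pre,amsmath,amssymb,onecolumn,nofootinbib]{revtex4-1}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Weak noise covariances in the active Dyson Brownian motion\\ and the overdamped Calogero-Moser model: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Touzo, Le Doussal and Schehr computed the stationary covariance of the positions of $N$ trapped particles in two models: the active Dyson Brownian motion with weak, purely active noise and vanishing tumbling rate, and the overdamped Calogero-Moser model at low temperature. We give a short, self-contained proof of their finite $N$ formula and of its bulk and edge scaling forms, including the two-time correlations of the second model. The weak noise limit is taken at fixed $N$, before $N\to\infty$. The proof uses one tridiagonal matrix, and needs neither the Plancherel-Rotach formulas nor the semi-circle law. A commutator diagonalizes the Hessian, and a monotone quadratic form gives the limit at a fixed distance from the edges. For particles of fixed rank at the edge, a single approximate eigenvector gives both the Airy formula and its error term. In an appendix we determine the finite size correction in the bulk. For the variance its relative size is $(\log N)/N$, and not $1/N$ as originally stated.
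\end{abstract}

\maketitle

\section{Introduction}

Repelling particles in a harmonic well form a crystal when the noise is switched off. With a weak noise they vibrate around their lattice sites, and one would like to know how these vibrations are correlated. The trap makes the lattice inhomogeneous, so that the normal modes are not plane waves and explicit answers are rare.

Touzo, Le Doussal and Schehr \cite{TLS} found such an answer for two models whose lattice sites are the zeros of a Hermite polynomial. Their derivation linearizes the dynamics, takes the eigenvectors of the Hessian from a residue calculation \cite{Ahmed}, estimates the norms of these vectors with the semi-circle law, and inserts asymptotic formulas term by term in the sum over modes. For the related passive Dyson Brownian motion (DBM), the edge limit had been proved in Refs.~\cite{AHV,GK}, through the asymptotics of dual orthogonal polynomials.

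Our purpose is to prove the result of Ref.~\cite{TLS} with fewer tools. We attach a unit vector to each particle, namely an eigenvector of the Jacobi matrix of the Hermite polynomials, and write the covariance as a bounded bilinear form in these vectors. The main simplification is at the edge. There a sampled Airy function is so close to the true eigenvector in Euclidean norm that we need no pointwise asymptotics and no separate bound on the high modes.

We now define the models. In both of them the positions lie in the chamber $\Omega=\{z\in\mathbb{R}^N: z_1>\dots>z_N\}$, all parameters are positive, and $\langle\cdots\rangle$ is the stationary average. The {\it active DBM}, introduced in Ref.~\cite{ADBM} and taken here without thermal noise, is
\be \label{adbm}
\dot x_i=-\lambda x_i+\frac{2g}{N}\sum_{j\neq i}\frac{1}{x_i-x_j}+v_0\,\sigma_i(t)\;,
\ee
where the signs $\sigma_i(t)=\pm1$ flip independently at rate $\gamma$. The {\it overdamped Calogero-Moser (CM) model} is
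\be \label{cm}
dX_i=\Big(-\lambda X_i+\frac{8\tilde g^2}{N^2}\sum_{j\neq i}\frac{1}{(X_i-X_j)^3}\Big)dt+\sqrt{\frac{2T}{N}}\,dB_i\;,
\ee
with independent standard Brownian motions $B_i$. It is taken in its Gibbs state, whose fluctuations were studied numerically in Ref.~\cite{AKD}. Let $y_1>\dots>y_N$ be the zeros of the Hermite polynomial $H_N$. We define the displacements and the reduced lattice positions by
\be
\delta x_i=x_i-\ell\,y_i\;,\quad \delta X_i=X_i-\tilde\ell\,y_i\;,\quad r_i=\frac{y_i}{\sqrt{2N}}\;,\qquad\text{where}\quad \ell^2=\frac{2g}{\lambda N}\;,\quad \tilde\ell^{\,2}=\frac{2\tilde g}{\sqrt\lambda\,N}\;.
\ee

\section{Main results}\label{sec:results}

The theorem to be proved consists of Eqs.~\eqref{res_adbm}--\eqref{Ce} and \eqref{res_cm} below. Its proof occupies Sections \ref{sec:finite}--\ref{sec:edge}, which do not use the appendices. Both models are described by the matrices
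\be \label{defH}
\HH_{ii}=1+\sum_{l\neq i}\frac{1}{(y_i-y_l)^2}\;,\qquad \HH_{ij}=-\frac{1}{(y_i-y_j)^2}\quad(i\neq j)\;,\qquad G(t)=\HH^{-2}e^{-t\HH^2}\quad (t\geq0)\;.
\ee

\subsection{Active Dyson Brownian motion}

Fix $N$, $g$ and $\lambda$. As $v_0\to0$, uniformly in $\gamma>0$,
\be \label{res_adbm}
\langle\delta x_i\rangle=O(v_0^2)\;,\qquad
\langle\delta x_i\,\delta x_j\rangle=\frac{v_0^2}{\lambda^2}\Big[\HH^{-1}\Big(\HH+\frac{2\gamma}{\lambda}\Big)^{-1}\Big]_{ij}+O(v_0^3)\;.
\ee
For $\gamma\to0^+$ the covariance is therefore $(v_0/\lambda)^2\,G_{ij}(0)+O(v_0^3)$. For every $N$ and $t\geq 0$,
\be \label{res_finite}
G_{ij}(t)=\sum_{k=1}^N\frac{e^{-k^2t}}{k^2}\,\frac{u_k(y_i)\,u_k(y_j)}{\sum_{l=1}^Nu_k(y_l)^2}\;,\qquad u_k=\frac{H_N^{(k)}}{H_N'}\;.
\ee

\medskip\noindent{\bf Bulk.} Fix $0<\kappa<1/2$, and say that particle $i$ is in the bulk if $1-r_i^2\geq2\kappa$. As $N\to\infty$, uniformly for $i,j$ in the bulk and $t\geq0$,
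\be \label{res_bulk}
N\,G_{ij}(t)=\mathcal C_b(r_i,r_j,t)+o(1)\;,\qquad
\mathcal C_b(\cos\theta,\cos\theta',t)=\sum_{k=1}^\infty\frac{e^{-k^2t}}{k^2}\,\frac{\sin k\theta\,\sin k\theta'}{\sin\theta\,\sin\theta'}\;,
\ee
where $\theta,\theta'\in(0,\pi)$. At equal times the series sums to
\be \label{Cb0}
\mathcal C_b(\cos\theta,\cos\theta',0)=\frac{\pi\min(\theta,\theta')-\theta\theta'}{2\sin\theta\,\sin\theta'}\;.
\ee

\medskip\noindent{\bf Edge.} Let $a_1>a_2>\cdots$ be the zeros of the Airy function. For fixed $i,j$ and $N\to\infty$, uniformly in $t\geq0$,
\be \label{res_edge}
r_i=1+\frac{a_i}{2}N^{-2/3}+O(N^{-1})\;,\qquad
N^{2/3}\,G_{ij}(t)=\mathcal C_e(a_i,a_j,N^{2/3}t)+O(N^{-1/3})\;,
\ee
with
\be \label{Ce}
\mathcal C_e(a_i,a_j,\tau)=\frac{1}{\Ai'(a_i)\Ai'(a_j)}\int_0^\infty\frac{\Ai(a_i+x)\,\Ai(a_j+x)}{x^2}\,e^{-\tau x^2}dx\;.
\ee
The left edge follows from the symmetry $y_{N+1-i}=-y_i$.

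\subsection{Overdamped Calogero-Moser model}

Fix $N$, $\tilde g$ and $\lambda$. As $T\to0$, uniformly in the times $t$ and $t'$,
\be \label{res_cm}
\langle\delta X_i\rangle=O(T)\;,\qquad
\langle\delta X_i(t)\,\delta X_j(t')\rangle=\frac{T}{\lambda N}\,G_{ij}(\lambda|t-t'|)+O(T^{3/2})\;.
\ee
Thus Eqs.~\eqref{res_finite}--\eqref{Ce} also give the static and dynamical correlations of this model, to first order in $T$.

\medskip\noindent{\bf Comparison with Ref.~\cite{TLS}.} These are the finite $N$, bulk and edge formulas of that paper, with the error terms stated there for the weak noise expansion and for the edge. The dependence on $\gamma$ in \eqref{res_adbm} was obtained later, within the linearized dynamics, in Ref.~\cite{Riesz}.

One statement needs to be amended. Section IV of Ref.~\cite{TLS} gives the relative error of the equal time bulk formula as $O(1/N)$. In Appendix \ref{app:error} we prove that, uniformly for $i,j$ in the bulk and $t\geq0$,
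\be \label{res_error}
N\,G_{ij}(t)=\mathcal C_b(r_i,r_j,t)+\frac{1}{4N(1-r_i^2)^2}\sum_{1\leq k\leq L}\frac{e^{-k^2t}}{k}+O(N^{-1})\;,\qquad L=\min\big(N,|r_i-r_j|^{-1}\big)\;.
\ee
The error is indeed $O(1/N)$ when $|r_i-r_j|$ is bounded below, but for the variance it is of exact order $(\log N)/N$. Appendix \ref{app:cons} deduces from \eqref{res_error} two more predictions of Ref.~\cite{TLS}: the linear growth of the variance of interparticle distances, and the $t^{1/4}$ subdiffusion in the CM model.

\section{Proof of the finite $N$ formulas}\label{sec:finite}

Consider the potential $V(z)=\frac12|z|^2-\sum_{i<j}\log(z_i-z_j)$ on $\Omega$. The equation $H_N''=2yH_N'-2NH_N$ gives Stieltjes' relation
\[
\sum_{j\neq i}\frac{1}{y_i-y_j}=\frac{H_N''(y_i)}{2H_N'(y_i)}=y_i\;.
\]
So $y=(y_1,\dots,y_N)$ is a critical point of $V$, and the Hessian there is $\HH$. Since $V-\frac12|z|^2$ is convex,
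\be \label{convex}
(z-z')\cdot\big(\nabla V(z)-\nabla V(z')\big)\geq|z-z'|^2\;,\qquad z,z'\in\Omega\;.
\ee
Constants in this section may depend on $N$, $\lambda$, $g$ and $\tilde g$.

\subsection{Active Dyson Brownian motion}

Equation \eqref{adbm} reads $\dot x=-\lambda\ell\,\nabla V(x/\ell)+v_0\sigma$. Between tumbles this is the gradient flow of a function whose sublevel sets are compact in $\Omega$, so the solution exists at all later times. By \eqref{convex}, two solutions driven by the same noise approach each other at least as fast as $e^{-\lambda t}$, and
\[
\frac12\frac{d}{dt}|\delta x|^2\leq-\lambda|\delta x|^2+v_0\sqrt N\,|\delta x|\;.
\]
A solution started at $\delta x=0$ thus stays in the ball $|\delta x|\leq v_0\sqrt N/\lambda$. For small $v_0$ this keeps $x$ in a fixed compact subset of $\Omega$. Sending the starting time to $-\infty$ yields the unique stationary process, which lies in the same ball.

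On this ball Taylor's formula gives $\delta\dot x=-\lambda\HH\,\delta x+v_0\sigma+O(v_0^2)$. As $\HH\geq1$, integration gives
\be
\delta x(t)=v_0\int_0^\infty e^{-\lambda s\HH}\,\sigma(t-s)\,ds+O(v_0^2)\;,
\ee
with a bound on the remainder that does not depend on the history of the signs. Equation \eqref{res_adbm} follows from $\langle\sigma_i\rangle=0$, from $\langle\sigma_i(s)\sigma_j(s')\rangle=\delta_{ij}e^{-2\gamma|s-s'|}$, and from the integral
\[
\int_0^\infty\!\!\int_0^\infty e^{-m(s+s')-2\gamma|s-s'|}\,ds\,ds'=\frac{1}{m(m+2\gamma)}\;,
\]
applied to each eigenvalue $m$ of $\lambda\HH$.

\subsection{Calogero-Moser model}

Put $X=\tilde\ell z$ and $\beta=2\tilde g\sqrt\lambda/T$. Then $dz=-\lambda\nabla W\,dt+\sqrt{2\lambda/\beta}\,dB$, with Gibbs weight $e^{-\beta W}$ on $\Omega$, where\footnote{This diffusion never leaves $\Omega$. Let $\rho=z_m-z_{m+1}$ be the smallest gap. Summing $\partial_iW$ over $i\leq m$ and using $|\nabla W|\geq|z-y|$ gives $\rho^{-3}\leq C(1+|\nabla W|)$, whereas $\Delta W\leq C(1+\rho^{-4})$. Hence $\beta^{-1}\Delta W-|\nabla W|^2$ is bounded above, and by It\^o's formula $W$ cannot blow up in finite time.}
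\be \label{square}
W(z)=\frac12|z|^2+\sum_{i<j}\frac{1}{(z_i-z_j)^2}-\frac{N(N-1)}{2}=\frac12|\nabla V(z)|^2\;.
\ee
To check this classical identity, expand the square and note that the terms $1/[(z_i-z_j)(z_i-z_l)]$ cancel within each triple of distinct indices. The first form shows that $W$ is convex. The second shows that $W(y)=0$, that the Hessian of $W$ at $y$ is $\HH^2$ (a fact going back to Refs.~\cite{Perelomov,Ahmed}), and, with \eqref{convex}, that $W\geq\frac12|z-y|^2$.

The third derivatives of $W$ are at most $C(1+W)^{5/2}$, and $W\leq W(z)$ on the segment from $y$ to $z$. The remainder $R(z)=\nabla W(z)-\HH^2(z-y)$ therefore obeys, for $\beta\geq1$,
\[
|R|^2e^{-\beta W}\leq C|z-y|^4(1+W)^5e^{-\beta W}\leq C'|z-y|^4e^{-\beta|z-y|^2/4}\;.
\]
Since $\int_\Omega e^{-\beta W}\geq c\,\beta^{-N/2}$, we get $\langle|R|^2\rangle=O(\beta^{-2})$. Variation of constants for the stationary process now gives
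\be
z(t)-y=\sqrt{\frac{2\lambda}{\beta}}\int_{-\infty}^te^{-\lambda(t-s)\HH^2}dB(s)+O(\beta^{-1})\;,
\ee
the remainder being measured in root mean square. The first term is centered and has two-time covariance $\beta^{-1}G(\lambda|t-t'|)$. As $\tilde\ell^{\,2}/\beta=T/(\lambda N)$, this proves \eqref{res_cm}.

\subsection{Inverting the Hessian with one commutator}\label{sec:hessian}

Let $b_k=\sqrt{1-k/N}$ for $0\leq k\leq N$. Let $A$ be the $N\times N$ matrix whose only nonzero entries are $A_{k,k+1}=b_k/2$, and set
\be
J=A+A^{\sf T}\;,\qquad K=\mathrm{diag}(1,2,\dots,N)\;.
\ee
The equation $Jp=rp$ is the recurrence
\be \label{rec}
2r\,p_k=b_k\,p_{k+1}+b_{k-1}\,p_{k-1}\quad(1\leq k\leq N)\;,\qquad p_0=0\;,
\ee
in which $p_{N+1}$ plays no role because $b_N=0$. The polynomials $\hat H_n=H_n/\sqrt{2^nn!}$ satisfy $\sqrt2\,y\hat H_n=\sqrt{n+1}\,\hat H_{n+1}+\sqrt n\,\hat H_{n-1}$. Hence $p_k=\hat H_{N-k}(y_i)$ solves \eqref{rec} with $r=r_i$, and the eigenvalues of $J$ are $r_1,\dots,r_N$. Let $\omega_1,\dots,\omega_N$ be the corresponding orthonormal eigenvectors. By \eqref{rec} their first components do not vanish, and we choose $\omega_i(1)>0$.

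We have $[J,K]=A-A^{\sf T}$, and so, with $e_1$ the first coordinate vector,
\be \label{comm}
[J,[J,K]]=2\,(A^{\sf T}A-AA^{\sf T})=\frac{1}{2N}\big(I-Ne_1e_1^{\sf T}\big)\;.
\ee
The matrix element of this identity between $\omega_i$ and $\omega_j$ is
\be
(y_i-y_j)^2\;\omega_i\cdot K\omega_j=\delta_{ij}-N\omega_i(1)\,\omega_j(1)\;.
\ee
For $i=j$ it says that $\omega_i(1)=N^{-1/2}$. For $i\neq j$ it then says that $\omega_i\cdot K\omega_j=\HH_{ij}$. Moreover $\sum_j\omega_j=\sqrt N e_1$ and $Ke_1=e_1$, so the rows of the matrix $(\omega_i\cdot K\omega_j)$ sum to $1$, like those of $\HH$. The diagonal entries therefore agree as well. Thus $\HH$ is the matrix of $K$ in the basis $(\omega_i)$, and
\be \label{G}
G_{ij}(t)=\sum_{k=1}^N\frac{e^{-k^2t}}{k^2}\,\omega_i(k)\,\omega_j(k)\;,\qquad \omega_i(k)=\frac{1}{\sqrt N}\,\frac{\hat H_{N-k}(y_i)}{\hat H_{N-1}(y_i)}\;.
\ee
For fixed $k$, the vector $(\omega_i(k))_{1\leq i\leq N}$ is a row of an orthogonal matrix, so it has norm $1$. It is proportional to $(u_k(y_i))_{1\leq i\leq N}$, because $H_N^{(k)}$ is a multiple of $H_{N-k}$. This proves \eqref{res_finite}.

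\section{Large $N$ limit in the bulk}\label{sec:bulk}

Let $i$ be in the bulk, and put $r=r_i=\cos\theta$ and $p_k=\sqrt N\omega_i(k)$. Then $p$ solves \eqref{rec}, with $p_1=1$ and $\sum_kp_k^2=N$. For each fixed $k$ we have $b_k\to1$, so by induction
\be \label{cheb}
p_k-\frac{\sin k\theta}{\sin\theta}\to0\;,
\ee
uniformly in $i$. This is the Chebyshev approximation of Ref.~\cite{TLS}. To sum it over $k$ we only need a bound on $p_k$. Consider the quadratic form
\be \label{energy}
E_k=(b_kp_{k+1}-rp_k)^2+(b_k^2-r^2)\,p_k^2=b_k^2\,(p_k^2+p_{k+1}^2)-2r\,b_k\,p_k\,p_{k+1}\;,
\ee
known in the theory of orthogonal polynomials as a Tur\'an determinant. Eliminating $2rp_k$ with \eqref{rec}, we find
\[
E_k=b_k^2p_k^2-b_kb_{k-1}p_{k+1}p_{k-1}\;,\qquad E_{k-1}=b_{k-1}^2p_k^2-b_kb_{k-1}p_{k+1}p_{k-1}\;.
\]
Hence $E_k=E_{k-1}-p_k^2/N$, and $E_k\leq E_0=1$. For $k\leq M=\lfloor\kappa N\rfloor$ we have $b_k^2-r^2\geq\kappa$, so \eqref{energy} gives
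\be \label{bound}
p_k^2\leq1/\kappa\;,\qquad k\leq M\;.
\ee

Now let $j$ also be in the bulk, and multiply the sum \eqref{G} by $N$. By the Cauchy-Schwarz inequality, the terms with $k>M$ contribute at most $N/M^2=O(1/N)$. Each remaining term is bounded by $1/(\kappa k^2)$, and so is the $k$-th term of $\mathcal C_b$. These bounds do not depend on $i$, $j$ or $t$. Together with \eqref{cheb}, they prove \eqref{res_bulk}.

For \eqref{Cb0}, write $2\sin k\theta\sin k\theta'=\cos k(\theta-\theta')-\cos k(\theta+\theta')$ and use the Fourier series $\sum_{k\geq1}k^{-2}\cos k\alpha=\pi^2/6-\pi|\alpha|/2+\alpha^2/4$, valid for $|\alpha|\leq2\pi$.

\section{Large $N$ limit at the edge}\label{sec:edge}

In this section the particle labels are fixed, and constants may depend on them. Put $h=N^{-1/3}$ and define a trial vector $\phi_i\in\mathbb R^N$ by
\be
\phi_i(k)=\sqrt h\,f_i(kh)\;,\qquad f_i(x)=\frac{\Ai(a_i+x)}{\Ai'(a_i)}\;.
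\ee
The function $f_i$ satisfies $f_i''=(a_i+x)f_i$, with $f_i(0)=0$ and $f_i'(0)=1$. On $[0,\infty)$, it and each of its derivatives are $O(e^{-2x})$. Since $f_i^2$ is the derivative of $(a_i+x)f_i^2-f_i'^{\,2}$, we have $\int_0^\infty f_i^2=1$. The trapezoidal rule, whose boundary term vanishes, then gives $|\phi_i|=1+O(h^2)$.

\medskip\noindent{\bf The residual.} Let $x=kh$. For all $1\leq k\leq N$,
\[
b_k=1-\frac{xh^2}{2}+O(x^2h^4)\;,\qquad b_{k-1}=1-\frac{xh^2}{2}+\frac{h^3}{2}+O(x^2h^4)\;.
\]
Taylor's formula gives
\[
\frac{b_kf_i(x+h)+b_{k-1}f_i(x-h)}{2}=f_i(x)+\frac{h^2}{2}\big(f_i''(x)-xf_i(x)\big)+\frac{h^3}{4}f_i(x)+O(h^4e^{-x})\;.
\]
The left side is $h^{-1/2}(J\phi_i)(k)$. This includes the first and last rows, because $f_i(0)=0$ and $b_N=0$. Using the Airy equation and summing the squares of the errors, we obtain
\be \label{residual}
|(J-\mu_i)\phi_i|=O(h^4)\;,\qquad \mu_i=1+\frac{a_i}{2}h^2+\frac{h^3}{4}\;.
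\ee

\medskip\noindent{\bf The eigenvalues.} By \eqref{residual}, the symmetric matrix $J$ has an eigenvalue within $O(h^4)$ of each of $\mu_1>\dots>\mu_i$. These eigenvalues are distinct for small $h$, so $r_i\geq\mu_i-O(h^4)$.

The converse bound is a classical Sturm comparison \cite[Sec.~6.32]{Szego}, which we recall. With $\nu=\sqrt{2N+1}$, the functions $w(y)=e^{-y^2/2}H_N(y)$ and $v(y)=\Ai\big((2\nu)^{1/3}(y-\nu)\big)$ satisfy
\be \label{sturm}
w''=(y^2-\nu^2)\,w\;,\qquad v''=2\nu(y-\nu)\,v\;,\qquad (w'v-wv')'=(y-\nu)^2\,wv\;.
\ee
Integrate the last identity over one of the intervals $(y_1,\infty),(y_2,y_1),\dots,(y_i,y_{i-1})$. If $v$ had no zero there, we could change signs so that $w,v>0$. The left side would then give a nonpositive number and the right side a positive one. So $v$ has at least $i$ zeros above $y_i$, that is, $y_i<\nu+(2\nu)^{-1/3}a_i$. Dividing by $\sqrt{2N}$ gives $r_i\leq\mu_i+O(h^3)$. This proves the first formula in \eqref{res_edge}, for every fixed $i$.

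\medskip\noindent{\bf The eigenvectors.} It follows that all eigenvalues of $J$ other than $r_i$ are at distance at least $ch^2$ from $\mu_i$, for some $c>0$. By \eqref{residual}, the part of $\phi_i$ orthogonal to $\omega_i$ has norm $O(h^2)$. Since $|\phi_i|=1+O(h^2)$, one of the vectors $\pm\omega_i$ is within $O(h^2)$ of $\phi_i$. The first components $\omega_i(1)=h^{3/2}$ and $\phi_i(1)=h^{3/2}(1+o(1))$ exclude the minus sign. Therefore
\be \label{close}
|\omega_i-\phi_i|=O(h^2)\;.
\ee

\medskip\noindent{\bf The covariance.} Equation \eqref{G} reads $G_{ij}(t)=D\omega_i\cdot D\omega_j$, where $D=K^{-1}e^{-tK^2/2}$ has norm at most $1$. With $\tau=t/h^2$ and $F(x)=f_i(x)f_j(x)\,e^{-\tau x^2}/x^2$, we have
\be \label{riemann}
D\phi_i\cdot D\phi_j=h^3\sum_{k=1}^NF(kh)=h^2\,\mathcal C_e(a_i,a_j,\tau)+O(h^3)\;.
\ee
Indeed $f_if_j/x^2$ is smooth at $0$ and decays exponentially together with its derivative, while $e^{-\tau x^2}$ is monotone. The total variation of $F$, which controls the error of the Riemann sum, is thus bounded uniformly in $\tau\geq0$. The case $i=j$ of \eqref{riemann} shows that $|D\phi_i|=O(h)$. By \eqref{close}, replacing $\phi_i,\phi_j$ with $\omega_i,\omega_j$ changes the left side of \eqref{riemann} by $O(h^3)$. This proves \eqref{res_edge} and completes the proof of the theorem.

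\section{Comparison with earlier proofs}

The integer spectrum and the eigenvectors of $\HH$ are classical \cite{Ahmed,Perelomov}. Equation \eqref{comm} is a form of the rank one commutation relation of the CM system \cite{KKS}. Felder and Veselov \cite{FV} obtain the spectrum, in greater generality, by writing such relations in two bases. Section \ref{sec:hessian} is a real symmetric version of that algebra, and has the advantage of giving the exact normalization $\omega_i(1)=N^{-1/2}$ at the same time. The normalized eigenvectors in \eqref{G} appear in Refs.~\cite{AHV,GK} as dual, or associated, Hermite polynomials.

At the edge the closest results are those of Andraus, Hermann and Voit \cite{AHV} and of Gorin and Kleptsyn \cite{GK} for the passive DBM, where the weight $1/k^2$ is replaced by $1/k$. Their approach could be adapted to the leading term of \eqref{res_edge}. It requires the pointwise Airy asymptotics of the dual polynomials, and then control of the tail of the sum over $k$ (see Sec.~5 of \cite{AHV} and Sec.~6 of \cite{GK}). Here the norm estimate \eqref{close} replaces both steps, and it also gives the error term for all times.

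Dumitriu and Edelman \cite{DE} already noted that $J$ discretizes the Airy operator and that its top eigenvector tends to an Airy function. Bounding an eigenvector error by a residual divided by a gap is also standard \cite{DK}. The point of Section \ref{sec:edge} is that the $h^3$ term of the residual is a multiple of the trial vector, so it only shifts the eigenvalue. The eigenvector error is then $O(h^2)$, which is smaller than the size $h$ of $K^{-1}\phi_i$. This is why the crude bound $\|D\|\leq1$ suffices, even though the limiting weight $1/x^2$ is singular.

\section{Conclusion}

We have derived the weak noise covariances of both models from three facts about the matrix $J$: the commutator \eqref{comm}, the monotonicity of the form \eqref{energy}, and the residual estimate \eqref{residual}. The constants in \eqref{res_adbm} and \eqref{res_cm} depend on $N$. We therefore make no claim about the crossovers at which the noise is scaled with $N$, which Ref.~\cite{TLS} discusses through order of magnitude estimates and simulations. The high temperature regime and the other complements given in that paper are also outside our scope.

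\appendix

\section{Finite size correction in the bulk}\label{app:error}

We prove \eqref{res_error}. Constants depend only on $\kappa$, and we keep the notation $r$, $p_k$, $M$ of Section \ref{sec:bulk}.

\medskip\noindent{\bf Amplitude and phase.} For $0\leq u\leq\kappa$ let
\[
s(u)=\sqrt{1-r^2-u}\;,\qquad \vartheta(u)=\arg\big(r+\ii s(u)\big)\;.
\]
These functions are smooth in $(r,u)$ on the compact region considered. The angle $\vartheta$ stays away from $0$ and $\pi$, and $\partial_r\vartheta=-1/s$. With $s_k=s(k/N)$, take the usual discrete WKB ansatz
\[
\zeta_k=\frac{1}{\sqrt{s_0s_k}}\exp\Big(\ii\sum_{l=0}^{k-1}\vartheta(l/N)\Big)\;.
\]
Since $b_ke^{\pm\ii\vartheta(k/N)}=r\pm\ii s_k$, we have for $1\leq k<M$
\[
b_k\zeta_{k+1}+b_{k-1}\zeta_{k-1}-2r\zeta_k=\zeta_k\sqrt{s_k}\,\Big[r\big(s_{k+1}^{-1/2}-2s_k^{-1/2}+s_{k-1}^{-1/2}\big)+\ii\,\frac{s_k-\sqrt{s_{k-1}s_{k+1}}}{\sqrt{s_{k+1}}}\Big]=O(N^{-2})\;.
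\]
Also $\mathrm{Im}\,\zeta_0=0$ and $\mathrm{Im}\,\zeta_1=1+O(1/N)$. The response of the recurrence to a unit source at site $l$ is the solution with values $0$ and $1/b_l$ at sites $l$ and $l+1$. It has $E_l=1$, so it too obeys the bound \eqref{bound}. Adding up at most $N$ sources, we get
\be \label{wkb}
p_k=\mathrm{Im}\,\zeta_k+O(1/N)\;,\qquad k\leq M\;.
\ee

\medskip\noindent{\bf Interpolation.} Let a tilde refer to particle $j$. For each choice of sign and for $0\leq\epsilon\leq1/N$, define
\[
\alpha=\vartheta\pm\tilde\vartheta\;,\qquad q(u)=\big[s(0)\tilde s(0)s(u)\tilde s(u)\big]^{-1/2}\;,\qquad \Phi_k=\sum_{l=0}^{k-1}\alpha(\epsilon l)\;,\qquad
S_\pm(\epsilon)=\sum_{k=1}^M\frac{e^{-k^2t}}{k^2}\,q(\epsilon k)\,e^{\ii\Phi_k}\;.
\]
Up to $O(1/N)$, the quantity $\frac12\mathrm{Re}(S_--S_+)$ equals $\mathcal C_b(r_i,r_j,t)$ at $\epsilon=0$. By \eqref{wkb} and the tail bound of Section \ref{sec:bulk}, it equals $NG_{ij}(t)$ at $\epsilon=1/N$, to the same accuracy. It remains to estimate
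\be \label{deriv}
S_\pm'(\epsilon)=\sum_{k=1}^Me^{-k^2t}\Big[\frac{q'(\epsilon k)}{k}+\ii\,q(\epsilon k)\,m_k\Big]e^{\ii\Phi_k}\;,\qquad m_k=\frac{1}{k^2}\sum_{l=0}^{k-1}l\,\alpha'(\epsilon l)\;.
\ee

Put $d=1$ for the plus sign and $d=|r_i-r_j|$ for the minus sign. Then $\alpha,\alpha',\alpha''$ are $O(d)$, and $|e^{\ii\alpha}-1|\geq cd$. Suppose first that $d>0$. The function $1/(e^{\ii\alpha}-1)$ has supremum and total variation $O(1/d)$. Summing the identity
\[
e^{\ii\Phi_k}=\frac{e^{\ii\Phi_{k+1}}-e^{\ii\Phi_k}}{e^{\ii\alpha(\epsilon k)}-1}
\]
by parts, we see that all partial sums of $e^{\ii\Phi_k}$ are $O(1/d)$.

The sequence $m_k-\alpha'(0)(k-1)/(2k)$ vanishes at $k=1$ and has increments $O(d/N)$, because $\alpha'(\epsilon l)-\alpha'(0)=O(dl/N)$. Hence $e^{-k^2t}q(\epsilon k)m_k$ has supremum and total variation $O(d)$. By summation by parts, the second term of \eqref{deriv} contributes $O(1)$.

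In the first term we make three changes, each at a cost $O(1)$. We replace $q'(\epsilon k)$ by $q'(0)$, the difference being $O(k/N)$. We discard the terms with $k>1/d$, by summation by parts. In the remaining terms we replace $e^{\ii\Phi_k}=1+O(kd)$ by $1$. The result is
\be
S_\pm'(\epsilon)=q'(0)\sum_{1\leq k\leq\min(M,1/d)}\frac{e^{-k^2t}}{k}+O(1)\;.
\ee
This also holds for $d=0$, where $\Phi_k=m_k=0$. For the plus sign it is $O(1)$. For the minus sign we have $q'(0)=\frac12(1-r_i^2)^{-2}+O(d)$, and the $O(d)$ part contributes $O(1)$. Replacing $M$ by $N$ in the upper limit also costs $O(1)$. Integrating over $0\leq\epsilon\leq1/N$ gives \eqref{res_error}.

\section{Interparticle distances and subdiffusion}\label{app:cons}

Here all particles are in the bulk, $r_i=\cos\theta_i$, and $\simeq$ means that the ratio of the two sides tends to $1$.

\medskip\noindent{\bf Distances.} Let $j=i+n$, with $n\to\infty$ and $n/N\to0$. Sturm comparison of the equation for $w$ in \eqref{sturm} with equations of constant coefficients gives $y_l-y_{l+1}\simeq\pi/\sqrt{2N-y_l^2}$ in the bulk. Hence $\theta_j-\theta_i\simeq\pi n/(2N\sin^2\theta_i)$. The expression \eqref{Cb0} is a smooth symmetric function minus $\pi|\theta-\theta'|/(4\sin\theta\sin\theta')$. Its contribution to $N(G_{ii}+G_{jj}-2G_{ij})$ at $t=0$ is therefore
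\[
\frac{\pi(\theta_j-\theta_i)}{2\sin^2\theta_i}+O(n^2/N^2)\;.
\]
The other terms of \eqref{res_error} combine to $O(N^{-1}\log n)$, which is negligible. Thus
\be
G_{ii}(0)+G_{i+n,i+n}(0)-2G_{i,i+n}(0)\simeq\frac{\pi^2\,n}{4N^2(1-r_i^2)^2}\;.
\ee
Multiplied by $v_0^2/\lambda^2$, this is the weak noise variance of $x_i-x_{i+n}$ at $\gamma=0^+$ found in Ref.~\cite{TLS}.

\medskip\noindent{\bf Subdiffusion.} Let $t\to0$ with $N^2t\to\infty$. The numbers $(1-e^{-k^2t})/k^2$ decrease with $k$ and are at most $t$. Comparison with an integral shows that their sum is $\sqrt{\pi t}+O(t)$, and summation by parts shows that their sum against $\cos2k\theta_i$ is $O(t)$. This evaluates $\mathcal C_b(r_i,r_i,0)-\mathcal C_b(r_i,r_i,t)$. The other terms of \eqref{res_error} contribute $O(N^{-1}\log(N\sqrt t))=o(\sqrt t)$. Thus
\be
G_{ii}(0)-G_{ii}(t)\simeq\frac{\sqrt{\pi t}}{2N(1-r_i^2)}\;.
\ee
By \eqref{res_cm}, to first order in $T$ and for $N^{-2}\ll\lambda t\ll1$, the mean square displacement $\langle(X_i(t)-X_i(0))^2\rangle$ is asymptotic to $T\sqrt{\pi t/\lambda}\,/[N^2(1-r_i^2)]$, again as found in Ref.~\cite{TLS}.

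\end{document}
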